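# Minimax Estimation of Genetic Relatedness under Bounded Designs with Extreme Case Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the genetic covariance, variance and correlation of two binary traits in $k$-sparse logistic regression when the covariates are bounded but need not form a sub-Gaussian vector. We first construct a three-wise independent sign design, with unit effect vectors and $k\gg\log^2n$, under which correlations near $+1$ and $-1$ cannot be distinguished. Four-wise independence rules this out when $k\log p=o(n)$.

We then assume that the smallest eigenvalue of the design covariance is bounded away from zero and that the inverse Bernoulli variances have a bounded moment of order $\kappa$. For the correlation, the genetic variances are also bounded away from zero. Suppose that $(\log\log p)^2\ll k\le p^{\nu}$ with $\nu<1/2$, and that $k\log p$ is at most $n$ divided by a suitable power of $\log n$. We determine the minimax rate up to constants for every $\kappa\ne1$, and within a factor $\log n$ for $\kappa=1$. The rate is $n^{-1/2}+k\log p/n$ exactly when $\kappa>1$. For $\kappa<1$ it is, up to explicit logarithms, $(k^{1/\kappa-1}/n)^{1/2}$ when $k^{1+1/\kappa}\log p<n$ and $(k\log p/n)^\kappa$ otherwise.

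*KEY WORDS*: Binary design; Functional estimation; Genetic correlation; Minimax lower bound; Weak overlap.

## 1 Introduction

Diseases that share risk variants are genetically related, and genome-wide association studies make this relatedness measurable. In the regression approach, each trait is regressed on $p$ variants, and relatedness is a functional of the two coefficient vectors.

For linear models, optimal rates for such functionals were obtained by Verzelen and Gassiat (2018), Guo et al. (2019) and Cai and Guo (2020). For binary outcomes, Kong and Valiant (2018), Chen et al. (2024) and Chen and Mazumdar (2026) estimate the signal strength under Gaussian or closely related designs. Debiasing methods for sparse logistic regression have usually required every individual case probability to stay away from 0 and 1 (van de Geer et al., 2014; Guo et al., 2021).

Building on Cai et al. (2023), Ma et al. (2022) dispensed with this requirement. They weight residuals by inverse Bernoulli variances and estimate the genetic covariance at the rate $n^{-1/2}+k\log p/n$, up to a factor $\sqrt{\log n}$. They assume a sub-Gaussian design with a regular covariance matrix, and name bounded and binary designs among its instances. Their proof needs a dimension-free sub-Gaussian bound for linear combinations of the covariates. Bounded covariates need not satisfy such a bound even when they are uncorrelated, because many common alleles can coincide on one rare haplotype.

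This raises two questions. Can the condition on case probabilities be dropped for bounded designs? If not, how does the optimal rate depend on the frequency of extreme probabilities?

Let $h(x)=e^x/(1+e^x)$, and let $X\in\mathbb R^p$ be centred with covariance $\Sigma$. The traits $y,w\in\{0,1\}$ satisfy
$$
\Pr(y=1\mid X)=h(u),\quad u=\alpha+X^\top\beta,\qquad \Pr(w=1\mid X)=h(v),\quad v=\zeta+X^\top\gamma .
$$
As in Ma et al. (2022), the genetic covariance, variances and correlation are
$$
\xi=\beta^\top\Sigma\gamma,\qquad Q_\beta=\beta^\top\Sigma\beta,\qquad Q_\gamma=\gamma^\top\Sigma\gamma,\qquad R=\xi/\sqrt{Q_\beta Q_\gamma}.
$$

Theorem 1 answers the first question negatively: even the sign of $R$ can be impossible to recover with $X\in\{-1,1\}^p$ and $\Sigma=I$. Theorems 2 and 3 address the second, under conditions (B1)–(B3) and (G) below. They give the exact minimax rate when a moment of order $\kappa\ne1$ of the inverse variances is bounded. Proposition 2 shows that the sample-split variance estimator of Ma et al. (2022) can miss this rate by a power of $n$ for every fixed $\kappa>1$.

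Several ingredients come from earlier work. The exponential loss of information in logistic regression under unfavourable designs is well known (Hazan et al., 2014; Chardon et al., 2024). The boundary $\kappa=1$ and the truncation of weights are familiar from treatment effect estimation under weak overlap (Khan and Tamer, 2010; Ma and Wang, 2020; Dorn, 2025). Our loss truncates the balancing loss of Imai and Ratkovic (2014), Zhao (2019) and Tan (2020). What is new, to our knowledge, is the rate for the functionals, which depends on how sharply a sparse score can concentrate on a rare event.

Dots denote derivatives. We write $\bar X=(1,X^\top)^\top$, $\theta=(\alpha,\beta^\top)^\top$ and $\bar y=2y-1$. A decorated $\theta$ gives the equally decorated predictor, so that $\tilde u=\bar X^\top\tilde\theta$. The symbol $P_n$ is an average over the $n$ observations in use, and $P$ is expectation over a fresh observation with estimates held fixed. The constants in $\lesssim$ and $\asymp$ do not depend on $(n,p,k)$.

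## 2 Estimation of Genetic Relatedness

### 2.1 Data and Parameter Space

We observe two independent samples of size $2n$, one of $(y,X)$ and one of $(w,X)$, with the same unknown law of $X$. Each sample is split into halves. For fixed $\kappa>0$ and $M>1$, let $\Theta_\kappa(k)$ consist of the models satisfying the following conditions.

**(B1)** $X\in[-1,1]^p$, $EX=0$ and $\lambda_{\min}(\Sigma)\ge 1/M$.

**(B2)** $Ee^{\kappa|u|}\le M$ and $Ee^{\kappa|v|}\le M$.

**(B3)** $\|\beta\|_0\le k$ and $\|\gamma\|_0\le k$.

In statements about $R$ we also require $Q_\beta,Q_\gamma\ge1/M$. Since $e^{|x|}\le1/\dot h(x)\le4e^{|x|}$, condition (B2) bounds the $\kappa$th moment of the inverse Bernoulli variance. Together with (B1), it bounds the intercepts and the Euclidean norms of $\beta$ and $\gamma$.

Put $\varepsilon=k\log p/n$. Our growth condition is the following.

**(G)** $n,p\to\infty$, $(\log\log p)^2\ll k\le p^\nu$ for a fixed $\nu<1/2$, and $\varepsilon\le(\log n)^{-b}$. Here $b=3$ if $\kappa\le1$, and $b=(3\kappa+2)/(\kappa-1)$ if $\kappa>1$.

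### 2.2 Truncated Bias Correction and the Proposed Estimators

For $B\ge1$ define a convex loss and its score by
$$
\ell_B(z)=\log(1+Be^{-z})+B\log(1+e^{-z}/B),\qquad \psi_B(y,x)=-\bar y\,\dot\ell_B(\bar yx).
$$
Then
$$
\psi_B(y,x)=\omega_B(x)\{y-h(x)\},\qquad \omega_B(x)=\frac{B(B+1)}{B+(B-1)^2\dot h(x)}. \tag{1}
$$
The weight is constant at $B=1$. As $B\to\infty$, it tends to the weight $1/\dot h$ used by Ma et al. (2022). Set
$$
W=\min\{k^{1/\kappa},1/\varepsilon\},\qquad 
\rho=\begin{cases}\varepsilon W^{1-\kappa},&\kappa<1,\\ \varepsilon\log^2W,&\kappa=1,\\ \varepsilon,&\kappa>1.\end{cases}
$$
Below, $K_0,K_1,K_2,K_3$ are large constants, chosen in that order.

**Initial estimators.** Use the first half of the sample, and let $\mathcal C=\{\theta':P_ne^{\kappa|u'|}\le K_0\}$. For $\kappa\le1$, put $\tau=\log W+K_1$ and $\lambda=K_2\sqrt{\rho/k}$, and let
$$
\tilde\theta\in\arg\min_{\theta'\in\mathcal C}\ \{P_nL(\bar yu')+\lambda\|\theta'\|_1\},\qquad L(z)=\int_0^\tau\ell_{e^t}(z)\,dt. \tag{2}
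$$

For $\kappa>1$ we compare candidates in pairs, in the spirit of estimation by tests (Baraud et al., 2017). Let $\mathcal C_k$ be the set of $(k+1)$-sparse elements of $\mathcal C$, and put
$$
T(\theta_0,\theta_1)=P_n\left[(u_1-u_0)^2\,\frac{y-h(u_0)}{h(u_1)-h(u_0)}\right].
$$
Terms with $u_1=u_0$ count as zero. Take any $\tilde\theta\in\mathcal C_k$ such that
$$
T(\tilde\theta,\theta_1)\le\tfrac14P_n(u_1-\tilde u)^2+K_2\varepsilon\quad\text{for all }\theta_1\in\mathcal C_k, \tag{3}
$$
and take $\tilde\theta=0$ if there is none. The second trait gives $\tilde v$ in the same way.

**Bias correction.** Use the second half. For a function $f$ of $X$ determined by the first halves, estimate $P[fu]$ by
$$
\hat\mu_y(f)=P_n\big[f\{\hat u+\psi_B(y,\hat u)\}\big].
$$
The choice of $B$ and $\hat\theta$ depends on the regime.

*Case (I): $\kappa<1$ and $k^{1+1/\kappa}\log p<n$.* Take $B=k^{1/\kappa}(\log p)^{1/(1+\kappa)}$ and $\hat\theta=\tilde\theta$.

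*Case (II): all other values.* Take $B=1/\varepsilon$, and let $\hat\theta$ minimize $P_n[\,|f|\,\ell_B(\bar yu')]$ subject to
$$
\|\theta'-\tilde\theta\|_1^2\le K_3k\rho,\qquad P_n(u'-\tilde u)^2\le K_3\rho. \tag{4}
$$
The weight $|f|$ makes the excess loss of this refit dominate the nonlinear remainder of the correction.

Define $\hat\mu_w$ likewise, and put
$$
\hat\xi=\hat\mu_y(\tilde v)+\hat\mu_w(\tilde u)-P_n[\tilde u\tilde v]-\hat\mu_y(1)\hat\mu_w(1). \tag{5}
$$
Here $P_n$ uses the second half of either sample. Using one trait in both roles gives $\hat Q_\beta$ and $\hat Q_\gamma$. We set $\hat R=\hat\xi/(\hat Q_\beta\hat Q_\gamma)^{1/2}$ if both are positive, and $\hat R=0$ otherwise.

## 3 Theoretical Properties

### 3.1 Binary Designs without a Probability Condition

**Theorem 1 (Impossibility).** *Let $n\ge3$, and let $k$ be a multiple of 4 with $8\log^2n<k\le p$. There is a law of $X$ with three-wise independent uniform sign coordinates that admits two models with the following properties. In both, $\alpha=\zeta=0$, the vectors $\beta$ and $\gamma$ are $k$-sparse with unit Euclidean norm, and $Ey=Ew=1/2$. In the first and the second model respectively,*
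$$
R=\xi=\pm\Big(1-\frac{8\log^2n}{k}\Big).
$$
*The total variation distance between the two laws of the data is at most $1/n$.*

This design has $\Sigma=I$ and all allele frequencies equal to $1/2$. Its sub-Gaussian norm grows with $k$, so the example does not contradict the theorems of Ma et al. (2022). It shows that they cannot extend to all binary designs with regular covariance. The order of independence in the example is the largest possible.

**Proposition 1.** *Suppose that $X$ has four-wise independent uniform sign coordinates, (B3) holds, $\alpha^2+\|\beta\|_2^2$ and $\zeta^2+\|\gamma\|_2^2$ are at most $M^2$, and $\varepsilon\to0$. For each $\eta>0$ and large $n$, the parameters $\xi$ and $Q_\beta$ can be estimated within $C_{\eta,M}(n^{-1/2}+\varepsilon)$ with probability at least $1-\eta$. The same holds for $R$ if $Q_\beta,Q_\gamma\ge1/M$.*

### 3.2 Rates of Convergence and Optimality

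Define
$$
r=\begin{cases}
\dfrac1{\sqrt n}+\dfrac{k\log p}{n}, &\kappa>1,\\[3mm]
\sqrt{\dfrac{k^{1/\kappa-1}}{n}}\,(\log p)^{\frac{1-\kappa}{2+2\kappa}}\log(k\log p)+\dfrac{k^{1/\kappa}\log p\,\log k}{n}, &\kappa\le1,\ k^{1+1/\kappa}\log p<n,\\[3mm]
\Big(\dfrac{k\log p}{n}\Big)^{\kappa}\log\dfrac{n}{k\log p}, &\kappa\le1,\ k^{1+1/\kappa}\log p\ge n.
\end{cases} \tag{6}
$$
Let $\phi$ denote any of $\xi$, $Q_\beta$ and $R$.

**Theorem 2 (Rates of Convergence).** *Assume (G) and $\kappa\ne1$. For each $\eta>0$ there are $K_0,\dots,K_3$ and $C$, depending only on $(\eta,\kappa,M)$, such that for large $n$,*
$$
\sup_{\Theta_\kappa(k)}\Pr(|\hat\phi-\phi|>Cr)\le\eta .
$$
*For $\kappa=1$ the same holds with $r\log n$ in place of $r$.*

**Theorem 3 (Minimax Lower Bound).** *Assume (G), and let $M$ exceed a constant $M_0(\kappa)$. There is $c=c(\kappa,\nu)>0$ such that for large $n$,*
$$
\inf_{\hat\phi}\sup_{\Theta_\kappa(k)}\Pr(|\hat\phi-\phi|\ge cr)\ge\tfrac13 .
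$$
*The bound holds on a subclass in which $X$ has a known law on $\{-1,1\}^p$, $\gamma$ is known, and $Q_\beta,Q_\gamma\in[2,3]$.*

*If the coordinates must also be three-wise independent, so that $\Sigma=I$, the bound is unchanged in the first and third cases of (6). In the second case it holds with $(\log p)^{(1-\kappa)/(2+2\kappa)}\log(k\log p)$ replaced by $\log k$.*

Under these conditions, the rate $n^{-1/2}+k\log p/n$ is therefore attainable if and only if $\kappa>1$. For $\kappa<1$, $k=n^a$ and $p$ polynomial in $n$, the rate is $n^{-e}$ up to logarithms, where
$$
e=\begin{cases}\frac12-\frac{a(1-\kappa)}{2\kappa},&a\le\frac{\kappa}{1+\kappa},\\[1mm] \kappa(1-a),&a\ge\frac{\kappa}{1+\kappa}.\end{cases}
$$
Thus root-$n$ estimation fails far below the usual threshold $k\asymp\sqrt n/\log p$.

The two regimes reflect the two terms in $W$. Under (B1), a $k$-sparse score cannot be supported on an event of probability much smaller than $1/k$. On an event of that probability, (B2) allows odds up to $k^{1/\kappa}$. However, once the odds reach $1/\varepsilon$, a shift of constant size in the log-odds can be concealed by undetectable sparse effects.

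Even for $\kappa>1$, the logistic Lasso can be too inaccurate to serve as the initial estimator.

**Proposition 2.** *Fix $\kappa>1$, $C_0\ge3$ and $M\ge M_0(\kappa)$, and let $p=n$. Let $\check Q$ be the sample-split estimator of $Q_\beta$ of Ma et al. (2022), with penalty $C_0\sqrt{\log p/n}$. There are $k\asymp(n/\log n)^{\kappa/(2\kappa+2)}$ and models in $\Theta_\kappa(k)$ with $\Sigma=I$ such that*
$$
\Pr\{\check Q\le Q_\beta-1/(3k)\}\to1 .
$$

At this sparsity the minimax rate is $n^{-1/2}$, which is smaller than $1/k$ by a power of $n$.

## 4 Discussion

For bounded designs, the covariance matrix alone does not determine how well genetic relatedness can be estimated. Under the conditions above, either four-wise independent signs or an inverse variance moment of order above one restores the usual rate. Our designs are least favourable constructions, and we make no claim about how closely human genotypes approach them.

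Two logarithmic gaps remain. At $\kappa=1$, the bounds differ by a factor $\log n$. In the second case of (6), our sharpest lower bound leaves $\lambda_{\max}(\Sigma)$ unrestricted, and we do not know whether the fractional power of $\log p$ is needed when it is bounded.

The estimators use knowledge of $(k,\kappa,M)$, and (3) involves a combinatorial search. For $\kappa>1$ one can instead use the convex procedure for $\kappa=1$. The proof of Theorem 2 shows that this costs at most a factor $\log^2n$.

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

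Cai, T. T. and Guo, Z. (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. *J. R. Stat. Soc. B* 82.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

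Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *J. Mach. Learn. Res.* 22.

Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *J. Amer. Statist. Assoc.* 114.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.

Hazan, E., Koren, T. and Levy, K. Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. *J. R. Stat. Soc. B* 76.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

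Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ma, R., Guo, Z., Cai, T. T. and Li, H. (2022). Statistical inference for genetic relatedness based on high-dimensional logistic regression. arXiv:2202.10007.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.

Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika* 107.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

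Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. *Ann. Statist.* 47.

---

# Supplement

## S1 Proofs of Upper Bound Results

"With high probability" means with probability as close to one as prescribed, once the constants and $n$ are large enough. The symbol $\lesssim_P$ denotes a bound that holds in this sense. Only boundedly many such events are used.

For a vector $\delta$ we write $d=\bar X^\top\delta$. Under (B1), $|d|\le\|\delta\|_1$ and $\|\delta\|_2^2\le M\,Pd^2$.

If $V$ is square integrable and $\varphi$ is Lipschitz with $\varphi(0)=0$, then
$$
E\sup_{\|\delta\|_1\le x}|(P_n-P)V\varphi(d)|\lesssim \mathrm{Lip}(\varphi)\,x\sqrt{PV^2\log p/n}. \tag{S1}
$$
This follows from symmetrization, the contraction principle applied to $z\mapsto V_i\varphi(z/V_i)$ (Ledoux and Talagrand, 1991, Theorem 4.12), and the maximal inequality for Rademacher sums. Taking $\varphi$ to be the identity bounds $E\|(P_n-P)V\bar X\|_\infty$.

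The next two lemmas are proved in Section S3. Put $g_B(x)=\min(B,e^{|x|})$.

**Lemma 1.** *Let $B\ge1$.*

*(a) Identity (1) holds, $\omega_B^2\dot h\le16g_B$, and $0\le1-\omega_B\dot h\le4g_B/B$.*

*(b) Given $X$, the variables $\psi_B(y,u)$ and $\ddot\ell_B(\bar yu)$ have means $0$ and $\omega_B(u)\dot h(u)$. Their conditional second moments are at most $16g_B(u)$.*

*(c) With $D_B=\ell_B\{\bar y(u+d)\}-\ell_B(\bar yu)+\psi_B(y,u)d$,*
$$|\psi_B(y,u+d)-\psi_B(y,u)+\ddot\ell_B(\bar yu)d|\le D_B.$$

*(d) Under (B2), $Pg_B(u)\le MB^{(1-\kappa)_+}$. For $B\ge2$, the quantity $P[(1+v^2)g_B(u)]$ is $O(1)$ if $\kappa>1$ and $O(B^{1-\kappa}\log^2B)$ if $\kappa\le1$.*

**Lemma 2.** *Let $(X_i,V_i)$ be i.i.d. with $X\in[-1,1]^p$ and $0\le V\le B$. Fix $\eta\in(0,1)$. For large $n$, with probability at least $1-3/n$, every $\delta$ satisfies*
$$
|(P_n-P)Vd_+^2|\le\eta\,P[Vd_+^2]+C_\eta B\|\delta\|_1^2\,\frac{\log p\,\log^2n}{n}.
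$$

Under (G), $\varepsilon\log^2n\to0$. Applying Lemma 2 to $\pm\delta$ with $V=1$ shows that, with high probability,
$$
P_nd^2\ge\tfrac12Pd^2\quad\text{whenever}\quad\|\delta\|_1^2\le32kM\,Pd^2. \tag{S2}
$$

### S1.1 Proof of Theorem 2

**Part I. The initial estimators.** We show that
$$
P(\tilde u-u)^2\lesssim_P\rho,\qquad\|\tilde\theta-\theta\|_1^2\lesssim_Pk\rho. \tag{S3}
$$
By Markov's inequality, $\theta\in\mathcal C_k$ with high probability.

*Suppose first that $\kappa\le1$.* The score $V=\int_0^\tau\psi_{e^t}(y,u)\,dt$ is centred given $X$. Minkowski's inequality and Lemma 1 give
$$
(PV^2)^{1/2}\lesssim\int_0^\tau e^{(1-\kappa)t/2}dt\lesssim\sqrt{\rho/\varepsilon}.
$$
By (S1), $\|P_nV\bar X\|_\infty\le\lambda/2$ with high probability.

Let $\delta=\tilde\theta-\theta$, let $S$ be the support of $\theta$, and put $D=L(\bar y\tilde u)-L(\bar yu)+Vd\ge0$. Optimality in (2) gives
$$
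P_nD+\tfrac\lambda2\|\delta_{S^c}\|_1\le\tfrac{3\lambda}2\|\delta_S\|_1. \tag{S4}
$$
Since $|S|\le2k$, it follows that $\|\delta\|_1^2\le32k\|\delta\|_2^2$. Hence (S2) applies.

For $|z|\le\tau$,
$$
\ddot L(z)\ge\int_{-\tau}^\tau\dot h(z-t)\,dt\ge h(1)-h(0)\ge\tfrac15.
$$
Let $d^\circ$ be the difference of $\tilde u$ and $u$ after each is clipped to $[-\tau,\tau]$. Taylor's formula gives $D\ge(d^\circ)^2/10$. Moreover,
$$
|d-d^\circ|\le\min\{\|\delta\|_1,\ (|u|-\tau)_++(|\tilde u|-\tau)_+\}.
$$
As $\theta,\tilde\theta\in\mathcal C$, this implies $P_n(d-d^\circ)^2\le C_\kappa K_0e^{-\kappa\tau}\min(1,\|\delta\|_1^2)$. Combining these bounds with (S2) and (S4),
$$
Pd^2\le C\sqrt{\rho\,Pd^2}+C'e^{-\kappa K_1}W^{-\kappa}\min(1,k\,Pd^2),
$$
where $C'$ does not depend on $K_1$. If $W^\kappa=k$, the last term is at most $Pd^2/2$ for large $K_1$. Otherwise $W=1/\varepsilon$, and $W^{-\kappa}\le\rho$. In both cases (S3) follows.

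*Suppose now that $\kappa>1$.* It suffices to show that $\theta$ satisfies (3). Indeed, $T(\theta,\tilde\theta)+T(\tilde\theta,\theta)=P_n(\tilde u-u)^2$, so this quantity is then at most $4K_2\varepsilon$. Sparsity and (S2) then give (S3).

Let $\theta_1\in\mathcal C_k$ and $\delta=\theta_1-\theta$. By (S2), $\|\delta\|_1^2\le4kM\,Pd^2\le8kM\,P_nd^2$. Put $V^+=y/h(u)$ and $V^-=(1-y)/\{1-h(u)\}$. Both have conditional mean one. The identity
$$
\frac{\dot h(u)}{h(u+d)-h(u)}=h(u)+\frac1{e^d-1}
$$
gives
$$
T(\theta,\theta_1)=P_n[(V^+-V^-)\varphi(d)]+P_n[(1-V^-)d_+^2+(1-V^+)d_-^2]. \tag{S5}
$$
Here $\varphi(d)=\mathrm{sign}(d)\,d^2/(e^{|d|}-1)$ is Lipschitz and vanishes at zero.

Consider the first term of (S5). We have $P(V^+-V^-)^2=P[1/\dot h(u)]\le4M$. Let $x_j=2^jK\sqrt{k\varepsilon}$ for a large constant $K$. By (S1) and Markov's inequality, the supremum of this term over $\|\delta\|_1\le x_{j+1}$ exceeds $x_j^2/(64kM)$ with probability $O(2^{-j}/K)$. Sum over $j\ge0$. With high probability the term is, uniformly in $\theta_1$, at most
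$$
\frac{\max(x_0,\|\delta\|_1)^2}{64kM}\le\tfrac18P_nd^2+C\varepsilon.
$$

For the second term, let $B_0=1/(\varepsilon\log^3n)$ and $F=\{e^{|u|}\le B_0\}$. Apply Lemma 2 with $\eta=1/64$ to $1_F$, $1_FV^+$ and $1_FV^-$, each of which is at most $2B_0$. The contribution of $F$ is at most
$$
\Big(\frac1{32}+\frac C{\log n}\Big)Pd^2\le\tfrac18P_nd^2.
$$
Membership in $\mathcal C$ gives $|d|\lesssim\log n$ at every sample point and $P_n1_{F^c}\le K_0B_0^{-\kappa}$. By (G), the contribution of $F^c$ is therefore at most $C\varepsilon^\kappa\log^{3\kappa+2}n\le C\varepsilon$. Thus $\theta$ satisfies (3), and (S3) holds.

**Part II. The bias correction.** Condition on first halves for which (S3) holds for both traits. Let $f$ be $1$ or $\tilde v$.

*Case (I).* Here $W=k^{1/\kappa}$ and $k\rho=B^{1+\kappa}/n\le1$. With $d=\tilde u-u$, we have $\|d\|_\infty\lesssim\sqrt{k\rho}\le1$. Consequently $|f|\lesssim1+|v|$, $g_B(\tilde u)\asymp g_B(u)$, and $\dot h$ changes by a bounded factor between $u$ and $\tilde u$. Lemma 1(a) and $|\ddot h|\le\dot h$ yield
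$$
\big|E\{\tilde u+\psi_B(y,\tilde u)\mid X\}-u\big|\lesssim\frac{g_B(u)}B|d|+d^2,\qquad E\{\psi_B(y,\tilde u)^2\mid X\}\lesssim g_B(u).
$$
By Lemma 1(d), the standard deviation of $\hat\mu_y(f)$ is $O(\sqrt{B^{1-\kappa}/n}\,\log B)$. By Cauchy–Schwarz, the first part of the bias has the same bound:
$$
\frac{\|d\|_\infty}{B}\,P[|f|g_B(u)]\lesssim\sqrt{B^{1+\kappa}/n}\;B^{-\kappa}\log B.
$$
The second part is
$$
P[|f|d^2]\lesssim(1+\log W)Pd^2+\|d\|_\infty^2P(|v|-\log W)_+\lesssim\rho\log W+k\rho W^{-\kappa}\lesssim\rho\log k.
$$
These are the two terms of (6), so $|\hat\mu_y(f)-P[fu]|\lesssim_Pr$.

*Case (II).* By (S3) and Markov's inequality, $\theta$ satisfies (4) with high probability. Then $\delta=\hat\theta-\theta$ has $\|\delta\|_1^2\lesssim k\rho$ and $P_nd^2\lesssim\rho$. Put $\Lambda^2=P[f^2g_B(u)]$. Optimality of $\hat\theta$, Lemma 1(b) and (S1) give
$$
P_n[|f|D_B]\le\|\delta\|_1\,\big\|P_n[|f|\psi_B(y,u)\bar X]\big\|_\infty\lesssim_P\Lambda\sqrt{\rho\varepsilon}.
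$$
By Lemma 1(c), up to an error of this size, $\hat\mu_y(f)$ equals
$$
P_n[f\{u+\psi_B(y,u)\}]+P_n[f\{\omega_B(u)\dot h(u)-\ddot\ell_B(\bar yu)\}d]+P_n[f\{1-\omega_B(u)\dot h(u)\}d].
$$
We treat the three terms in turn.

1. The first has mean $P[fu]$. Since $P[f^2u^2]\lesssim1+k\rho$, its standard deviation is $O\{(1+\Lambda+\sqrt{k\rho})/\sqrt n\}$.
2. The second is $\lesssim_P\Lambda\sqrt{\rho\varepsilon}$, by Lemma 1(b) and (S1).
3. The third is $\lesssim_P\Lambda\sqrt{\rho/B}=\Lambda\sqrt{\rho\varepsilon}$, by Cauchy–Schwarz and $(1-\omega_B\dot h)^2\le4g_B/B$.

As $\sqrt{k\rho/n}\le\rho$, we obtain
$$
|\hat\mu_y(f)-P[fu]|\lesssim_P(1+\Lambda)(n^{-1/2}+\sqrt{\rho\varepsilon})+\rho.
$$

Now $\Lambda^2\lesssim P[(1+v^2)g_B(u)]+B\rho$, so Lemma 1(d) applies. For $\kappa>1$ it gives $\Lambda\lesssim1$, and the error is $O(r)$. For $\kappa<1$ we have $B=W$ and $\Lambda\lesssim W^{(1-\kappa)/2}\log W$. Since $W^{1+\kappa}\le k/\varepsilon\le n$, the error is $O(W^{-\kappa}\log W)=O(r)$. For $\kappa=1$ we have $\Lambda\lesssim\log n$, and the error is of order at most $(n^{-1/2}+\varepsilon\log W)\log n\lesssim r\log n$.

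**Part III. The functionals.** We have
$$
P[\tilde vu]+P[\tilde uv]-P[\tilde u\tilde v]=P[uv]-P[(\tilde u-u)(\tilde v-v)]=P[uv]+O(\rho).
$$
Split $\tilde u\tilde v$ into $(\tilde u-u)(\tilde v-v)$ and the rest. The first piece has $L_1(P)$ norm $O(\rho)$, and the rest has $L_2(P)$ norm $O(1+\sqrt{k\rho})$. Hence $|(P_n-P)\tilde u\tilde v|\lesssim_Pn^{-1/2}+\rho$.

Since $\xi=P[uv]-Pu\,Pv$ and both means are bounded, the claim for $\hat\xi$ follows from (5). The same argument covers the variances. All these errors tend to zero under (G). Finally, $R$ is a smooth function of $(\xi,Q_\beta,Q_\gamma)$ on a bounded set where the variances stay away from zero. ∎

### S1.2 Proof of Proposition 1

We use restricted strong convexity (Negahban et al., 2012) and balancing weights (Athey et al., 2018).

Four-wise independence gives $Pd^2=\|\delta\|_2^2$ and $Pd^4\le3\|\delta\|_2^4$. If $\|\theta'\|_2\le2M$, then $\Pr(|u'|>8M)\le1/16$. By Cauchy–Schwarz,
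$$
P[d^21\{|u'|\le8M\}]\ge\tfrac12\|\delta\|_2^2. \tag{S6}
$$

Let $\tilde\theta$ be the logistic Lasso on the first half, with penalty a large multiple of $\sqrt{\log p/n}$. As in (S4), its error satisfies $\|\delta\|_1^2\le32k\|\delta\|_2^2$ and $P_nD\lesssim\sqrt\varepsilon\|\delta\|_2$ with high probability. Here $D$ is the Taylor remainder of the logistic loss, and $D\gtrsim1\{|u|\le8M\}\min(d^2,1)$.

For unit vectors $\delta$, (S6) gives $P[1\{|u|\le8M\}\min(d^2,16)]\ge1/2-3/16$. By (S1), the empirical mean differs from this expectation by $O_P(\sqrt\varepsilon)$, uniformly over unit vectors in the above cone. Scaling and convexity give $P_nD\gtrsim\|\delta\|_2\min(\|\delta\|_2,1/4)$ on the cone. So (S3) holds with $\rho=\varepsilon$.

On the second half, choose weights $a_1,\dots,a_n$, without using the responses, such that
$$
P_na^2\le C,\qquad\|P_n[\{a\dot h(\tilde u)-f\}\bar X]\|_\infty\le C\sqrt{\log p/n}.
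$$
By (S6), $J=P[\dot h(\tilde u)\bar X\bar X^\top]\succeq cI$. By (S1), the choice $a=\bar X^\top J^{-1}P[f\bar X]$ is therefore feasible with high probability.

Put $\hat\mu_y(f)=P_n[f\tilde u+a\{y-h(\tilde u)\}]$. With $d=\tilde u-u$, this equals
$$
P_n[fu]+P_n[a\{y-h(u)\}]+P_n[\{f-a\dot h(\tilde u)\}d]+O(P_n|a|d^2).
$$
The first two terms sum to $P[fu]+O_P(n^{-1/2})$. The third is $O(\varepsilon)$. The fourth is bounded by a multiple of $(P_na^2\,P_nd^4)^{1/2}=O_P(\varepsilon)$. Part III above completes the proof. ∎

## S2 Proofs of Lower Bound Results

**The basic design.** We use a classical pairwise independent distribution; see Benjamini et al. (2012) for such constructions. Let $m\ge4$ be even, and let $A$ be an event of probability $1/m$. Let $H\in\{-1,1\}^m$ equal $(1,\dots,1)$ on $A$. On $A^c$, let it be uniform over the vectors with zero sum.

Let $\sigma,U_1,\dots,U_q$ be uniform signs, independent of each other and of $H$, and put $U_0=1$. The covariates are
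$$
X_{l,j}=\sigma H_lU_j,\qquad1\le l\le m,\quad0\le j\le q,
$$
padded to dimension $p$ with independent uniform signs.

For $l\ne l'$, we have $EH_lH_{l'}=\frac1m-\frac{m-1}m\cdot\frac1{m-1}=0$. Hence $\Sigma=I$. Since $X$ and $-X$ have the same law, moments of orders one and three vanish. The coordinates are therefore three-wise independent. Moreover,
$$
\frac1m\sum_{l=1}^mX_{l,j}=\sigma1_AU_j. \tag{S7}
$$
All intercepts below are zero.

### S2.1 Proof of Theorem 1

Take $m=k/2$ and $q=1$. Put $a_-=2\log n$ and $a_+=(k-a_-^2)^{1/2}\ge a_-$. In the first model, let
$$
u=\sigma1_A\big(a_+1\{U_1=1\}+a_-1\{U_1=-1\}\big),\qquad v=U_1u.
$$
In the second model, exchange $a_+$ and $a_-$.

By (S7), both predictors are $k$-sparse. Also $Eu^2=Ev^2=1$ and $E[uv]=\pm(a_+^2-a_-^2)/k$. Symmetry in $\sigma$ gives $Ey=Ew=1/2$.

The case probabilities of the two models agree off $A$ and differ by at most $e^{-a_-}=n^{-2}$ on $A$. For $4n$ observations, the total variation distance is thus at most $4n/(mn^2)\le1/n$. ∎

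### S2.2 Proof of Theorem 3

**Step 1. Construction of the designs.** For $\kappa>1$, take $t=1$ and $m=10$. For $\kappa\le1$, take $t=\log W$, and let $m$ be the largest even integer not exceeding $W^\kappa/3$. Put $s=\lfloor k/m\rfloor-2$ and $q=\lfloor p/m\rfloor-2$. Under (G), $W\to\infty$, and for large $n$,
$$
e^{\kappa t}\asymp m,\qquad \frac k{4m}\le s\le\frac km,\qquad \frac{s^2}q\le p^{2\nu-1},\qquad e^t\varepsilon\le1. \tag{S8}
$$

*Design (a)* is the basic design. For this design, put $A'=\emptyset$, $t'=t$ and $G=0$.

*Design (b)* is used only in the second case of (6), where $m\asymp k$ and $s=1$. Put $t'=t+(\log\log p)/(1+\kappa)$. Let $A'$ be the intersection of $A$ with an independent event, chosen so that $\Pr(A')=e^{-\kappa t'}\le1/(3m)$. On $A'$, reset every $U_j$ to 1.

Replace $m$ of the padding coordinates by $\sigma G_1,\dots,\sigma G_m$. Here $G_l=1$ on $A'$, $G_l=(-1)^l$ on $A\setminus A'$, and the $G_l$ are fresh independent signs on $A^c$. Put $G=(t'-t)m^{-1}\sum_lG_l$.

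To check (B1) for design (b), let $F_1=\sigma\sum a_{lj}H_lU_j$ and $F_2=\sigma\sum a'_lG_l$, and put $N^2=E(F_1+F_2)^2$. Restricting to $A^c$ gives $\|a'\|_2^2\le2N^2$. Since $\Pr(A)=1/m$, we have $EF_2^2\le2\|a'\|_2^2\le4N^2$. The law of $(\sigma,H,U)$ dominates half of its law in design (a), so $\|a\|_2^2\le2EF_1^2\le18N^2$. Thus $\lambda_{\min}(\Sigma)\ge1/20$.

**Step 2. Construction of the hypotheses.** The second trait is the same under every hypothesis. Let
$$
v=\sigma(t1_A+G+H_3-H_4),\qquad u_0=\sigma(t1_A+G+H_1-H_2).
$$
The null has $u=u_0$. Under the alternative, $S$ is a uniformly chosen $s$-subset of $\{1,\dots,q\}$, and
$$
u_S=u_0+\sigma1_A(\delta_0+Y_S),\qquad Y_S=\delta_1\sum_{j\in S}U_j.
$$
By (S7), all these predictors use at most $(s+2)m\le k$ coordinates. Let $c_1$ be a small constant. We use two choices of $(\delta_0,\delta_1)$.

The *shift*, used only in design (a), has $\delta_1=0$ and $\delta_0=(c_1me^t/n)^{1/2}\le1$.

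The *mixture* has $\delta_1=(c_1me^t\log p/n)^{1/2}$. Then $x^2:=s\delta_1^2$ lies between $c_1e^t\varepsilon/4$ and $c_1e^t\varepsilon\le c_1$. We choose $\delta_0$ so that, for independent signs $U_j$,
$$
Eh(t+\delta_0+Y_S)=h(t). \tag{S9}
$$
To see that this is possible, note that the first three derivatives of $h$ at $t+z$ are bounded in absolute value by $\dot h(t)e^{|z|}$. Also $Y_S$ is sub-Gaussian with variance proxy $x^2$. Hence, uniformly in $t\ge1$ and $0\le\delta_0\le x^2$,
$$
\frac{Eh(t+\delta_0+Y_S)-h(t)}{\dot h(t)}=\delta_0-\tfrac12x^2\tanh(t/2)+O(x^3).
$$
Since $0.23\le\frac12\tanh(t/2)\le\frac12$, equation (S9) has a solution $\delta_0\in[x^2/5,x^2]$ when $c_1$ is small.

On $A^c$, the variable $G$ is sub-Gaussian with variance proxy $(t'-t)^2/m$, which tends to zero by (G). The contributions of $A^c$, $A\setminus A'$ and $A'$ to $Ee^{\kappa|u_S|}$ are therefore at most constant multiples of $1$, $e^{\kappa t}/m$ and $e^{\kappa t'}\Pr(A')$. The same holds for $u_0$ and $v$. So (B2) holds for $M\ge M_0(\kappa)$.

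**Step 3. Control of the $\chi^2$ divergence.** Reveal all the variables used to generate $X$, which can only increase the divergence. For independent copies $S$ and $S'$,
$$
1+\chi^2=E(1+K_{S,S'})^{2n}\le Ee^{2nK_{S,S'}},\qquad K_{S,S'}=P\,\frac{\{h(u_S)-h(u_0)\}\{h(u_{S'})-h(u_0)\}}{\dot h(u_0)}.
$$
The integrand vanishes off $A$ and does not depend on $\sigma$. For the shift, $2nK_{S,S'}\lesssim n\delta_0^2e^{-t}/m=c_1$.

For the mixture, let $\Phi_S=h(t+\delta_0+Y_S)-h(t)$, regarded as a function of independent signs. It is symmetric in $(U_j)_{j\in S}$, and it is centred by (S9). Let $b_i$ be its common Fourier–Walsh coefficient at degree $i$, and put $J=|S\cap S'|$. Then
$$
E\Phi_S\Phi_{S'}=\sum_{i\ge1}\binom Jib_i^2\le\frac Js\sum_{i\ge1}\binom sib_i^2=\frac JsE\Phi_S^2\lesssim J\,\dot h(t)^2\delta_1^2.
$$
So $A\setminus A'$ contributes at most $Cc_1J\log p$ to $2nK_{S,S'}$. In design (b), we have $s=1$ and $n\delta_1^2\asymp c_1e^{(1+\kappa)t'}$. The event $A'$ therefore contributes at most $Cn\Pr(A')e^{-t'}\delta_1^2\lesssim c_1$.

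The moment generating function of $J$ is at most that of a binomial variable with parameters $(s,s/q)$ (Hoeffding, 1963, Theorem 4). Using (S8),
$$
1+\chi^2\le e^{Cc_1}\Big(1+\frac sq\,p^{Cc_1}\Big)^s\le\exp\big(Cc_1+p^{Cc_1+2\nu-1}\big).
$$
For small $c_1$ and large $n$, every construction has $\chi^2\le1/4$. The total variation distance is then at most $1/4$.

**Step 4. Separation of the functionals.** None of the functionals depends on $S$. Under the null, $\xi$ equals
$$
\xi_0=t^2\Pr(A\setminus A')+t'^2\Pr(A')+E[G^21_{A^c}],
$$
which is at most $1/10$ for large $n$. Both variances equal $Q_0=2+\xi_0$. Under the alternative, $\xi$ increases by
$$
\Delta=t\delta_0\Pr(A\setminus A')+t'(\delta_0+s\delta_1)\Pr(A')\le\tfrac1{10}.
$$
Since $u_0=v$ on $A$ and $E(u_S-u_0)^2\le6\Delta$, the variance $Q_\beta$ increases by an amount in $[2\Delta,8\Delta]$. In particular, it stays in $[2,3]$. The correlation increases by at least
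$$
\frac{(\xi_0+\Delta)(1-2\Delta)-\xi_0}{Q_0}\ge\frac\Delta4.
$$
By Step 3, every estimator of any of the three functionals has error at least $\Delta/8$, with probability at least $3/8$, under one of the models.

The three constructions give the following separations.

| Construction | Order of $\Delta$ for $\kappa>1$ | Order of $\Delta$ for $\kappa\le1$ |
|---|---|---|
| Shift, design (a) | $n^{-1/2}$ | $\sqrt{W^{1-\kappa}/n}\,\log W$ |
| Mixture, design (a) | $\varepsilon$ | $\varepsilon W^{1-\kappa}\log W$ |
| Mixture, design (b) | not used | at least $t'\sqrt{e^{(1-\kappa)t'}/n}$ |

In the last row, $e^{t'}=k^{1/\kappa}(\log p)^{1/(1+\kappa)}$. The largest applicable entry is at least a constant multiple of $r$. The first two rows give the assertion for three-wise independent designs. ∎

### S2.3 Proof of Proposition 2

Let $\lambda=C_0\sqrt{\log p/n}$. Use the basic design with $q=0$ and an even $m=k\sim\lambda^{-\kappa/(1+\kappa)}$. Let $t\to\infty$ solve $h(t)-h(t-1)=m\lambda$, and put $u=v=t\sigma1_A$. Then $e^{\kappa t}/m\to(e-1)^\kappa$, so (B2) holds. Note that $m^2=o(n)$.

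**The Lasso.** Let $S$ be the support of $\theta$, and let $\theta^*$ correspond to $u^*=(t-1)\sigma1_A$. By (S7), $P[\bar X\{y-h(u^*)\}]=\lambda1_S$. Put $Z=(P_n-P)[\bar X\{y-h(u^*)\}]$. Since $C_0\ge3$, Hoeffding's inequality gives $\|Z\|_\infty\le\lambda/2$ with probability tending to one.

Put $N^2=P[\dot h(u^*)d^2]$ and $J=P[\dot h(u^*)X_SX_S^\top]$. By symmetry in $\sigma$ and independence of the padding,
$$
N^2\ge\delta_S^\top J\delta_S\ge\dot h(t-1)\|\delta_S\|_2^2\gtrsim\lambda\|\delta_S\|_1^2.
$$
Because $E[\{y-h(u^*)\}^2\mid X]\lesssim\dot h(u^*)$, we also have $Z_S^\top J^{-1}Z_S=O_P(m/n)$.

Let $F$ be the Lasso objective. Apply Lemma 2 with $V=\dot h(u^*)$. Uniformly over $\|\delta\|_1\le1/4$,
$$
\begin{aligned}
F(\theta^*+\delta)-F(\theta^*)&\ge\tfrac13P_n[\dot h(u^*)d^2]-Z_S^\top\delta_S+\tfrac\lambda2\|\delta_{S^c}\|_1\\
&\ge\tfrac18N^2+\tfrac\lambda2\|\delta_{S^c}\|_1-O_P(m/n).
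\end{aligned}
$$
As $m/n=o(\lambda)$, this is positive on $\|\delta\|_1=1/4$ with probability tending to one. By convexity, the Lasso is then $\check\theta=\theta^*+\delta$ with $\|\delta\|_1<1/4$. The same inequality gives $N^2=O_P(m/n)$ for this $\delta$.

**The corrected estimator.** Put $f=X^\top\check\beta$. The estimator of Ma et al. (2022) is
$$
\check Q=\check\beta^\top\hat\Sigma\check\beta+2P_n\big[f\{y-h(\check u)\}/\dot h(\check u)\big],
$$
with the averages computed on the second halves. Its conditional mean is
$$
Q_\beta-P(f-u)^2+2P[f\Xi],\qquad \Xi=\check u-u+\frac{h(u)-h(\check u)}{\dot h(\check u)}.
$$
On $A$ we have $(f-u)^2\ge9/16$. Also $f\Xi\le0$ there, since $h$ is concave on $(0,\infty)$ and convex on $(-\infty,0)$. On $A^c$ we have $|f\Xi|\lesssim d^2$, which contributes $O_P(m/n)=o_P(1/m)$. The conditional mean is thus at most $Q_\beta-9/(16m)+o_P(1/m)$.

The conditional variance is $O\{(1+t^4e^t/m)/n\}=O(1/n)=o(m^{-2})$. Chebyshev's inequality completes the proof. ∎

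## S3 Proofs of Auxiliary Lemmas

### S3.1 Proof of Lemma 1

(a) We have
$$
\psi_B(1,x)=\frac B{B+e^x}+\frac B{1+Be^x}=\frac{B(B+1)(1+e^x)}{B(1+e^x)^2+(B-1)^2e^x}.
$$
This is (1) for $y=1$. The case $y=0$ follows because $\omega_B$ is even.

The denominator $N=B+(B-1)^2\dot h$ is at least $B$ and at least $B^2\dot h$, since $\dot h\le1/4$. Hence $\omega_B\le2\min(B,1/\dot h)$. Furthermore,
$$
1-\omega_B\dot h=\frac{B-(3B-1)\dot h}N\in[0,B/N].
$$
Both bounds now follow from $1/\dot h(x)\le4e^{|x|}$.

(b) By (1), $E\{\psi_B(y,x)\mid X\}=\omega_B(x)\{h(u)-h(x)\}$. Evaluating and differentiating at $x=u$ gives the two means. Next,
$$
\ddot\ell_B(z)=\dot h(z-\log B)+B\dot h(z+\log B)\le|\dot\ell_B(z)|.
$$
Both second moments are therefore at most $\omega_B(u)^2\dot h(u)$.

(c) The preceding formula and $|\ddot h|\le\dot h$ give $|\ell_B^{(3)}|\le\ddot\ell_B$. This is the self-concordance property used by Bach (2010). With $z=\bar yu$ and $z'=\bar y(u+d)$, the left side of (c) is
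$$
\Big|\int_z^{z'}\ell_B^{(3)}(x)(z'-x)\,dx\Big|\le\int_z^{z'}\ddot\ell_B(x)(z'-x)\,dx=D_B.
$$

(d) For $\kappa>1$, use $g_B(u)\le e^{|u|}$ and Hölder's inequality. For $\kappa\le1$, use $g_B(u)\le B^{1-\kappa}e^{\kappa|u|}$ together with
$$
v^2g_B(u)\le2g_B(u)\log^2B+2B(|v|-\log B)_+^2,\qquad P(|v|-\log B)_+^2\lesssim B^{-\kappa}.\qquad∎
$$

### S3.2 Proof of Lemma 2

The argument uses Maurey's sampling method, as in Rudelson and Vershynin (2008) and Haviv and Regev (2016). By homogeneity, take $B=1$ and $\|\delta\|_1=1$.

Fix $a\in(0,1/4]$. For integers $j\ge\log n$, put $t_j=a^{-1}\sqrt{2(\log n)/j}$. Let $\mathcal N_j$ be the set of averages of $j$ signed coordinate vectors, so that $|\mathcal N_j|\le(2p+2)^j$. By Bernstein's inequality and a union bound, with probability at least $1-3/n$,
$$
|(P_n-P)V1\{d'>t_j\}|\le a\,P[V1\{d'>t_j\}]+C_a\,\frac{j\log p}n \tag{S10}
$$
for all such $j$ and all $\delta'\in\mathcal N_j$, where $d'=\bar X^\top\delta'$.

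Draw $\delta'$ as an average of $j$ independent signed coordinate vectors with mean $\delta$. At every value of $X$, Hoeffding's inequality shows that $|d'-d|\le at_j$ with probability at least $1-2/n$.

Let $F(t)=P[V1\{d>t\}]$, and let $F_n$ be its empirical version. Averaging (S10) over $\delta'$ gives
$$
F_n\{(1+a)t_j\}\le(1+a)F\{(1-a)t_j\}+C_a\,\frac{j\log p}n,
$$
$$
F_n\{(1-a)t_j\}\ge(1-a)F\{(1+a)t_j\}-C_a\,\frac{j\log p}n.
$$
The largest $t_j$ is at least 4, and consecutive ratios are at most $1+a$ for large $n$. Put $\Gamma=(1+a)^2/(1-a)$. By monotonicity, for every $t\in(0,1]$,
$$
\Gamma^{-1}F(\Gamma t)-\frac{C_a\log n\log p}{nt^2}\le F_n(t)\le\Gamma F(t/\Gamma)+\frac{C_a\log n\log p}{nt^2}.
$$
Integrate against $2t\,dt$ over $[n^{-1/2},1]$. The omitted interval contributes at most $1/n$. Thus $P_n[Vd_+^2]$ lies between $\Gamma^{-3}P[Vd_+^2]$ and $\Gamma^3P[Vd_+^2]$, up to an error $C_a\log p\,\log^2n/n$. Choosing $a$ so that $\Gamma^3\le1+\eta$ completes the proof. ∎
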